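\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\K}{K_{\rm TG}}
\newcommand{\E}{E_{\rm TG}}
\newcommand{\tm}{\tau_{\max}}

\title{Sharp worst-case two-level convergence of algebraic multigrid with Schwarz smoothers and spectral coarse grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares algebraic-multigrid domain-decomposition (LS-AMG-DD) solver applies to symmetric positive definite Gram matrices $A=G^\top G$. For convergent smoothers, Krzysik, Southworth, and Al Daas bounded its two-level constant $\K$ by the spectral cutoff $\tau$ times a norm-comparison constant, and left open the estimation of that constant for nonsymmetric smoothers. This paper strengthens their theorem, removes its hypothesis on the smoother, and gives explicit bounds together with worst-case examples. Suppose each row of $G$ touches at most $\nu$ aggregates and at most $\mu$ overlapping subdomains, where $2\le\nu\le\mu$. For overlapping multiplicative Schwarz with exact local solves, in any ordering, the comparison constant is at most $\min\{\nu\mu,\,1/(4\sin^2\frac{\pi}{4\mu+2})\}$. The second expression is the best possible bound in terms of $\mu$, and for $\tau\ge2$ the worst-case value of $\K$ has exact order $\nu\mu\tau$. We also give a block-diagonal smoother with $\K\le1+\nu(\tau-1)$, and prove that no smoother of fixed radius does better in the worst case. With undamped restricted additive Schwarz, the two-level method converges if $\tau\le1+1/(5\mu)$, and it can diverge if $\mu\ge3$ and $\tau>1+1/(\mu-2)$.
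\end{abstract}

\noindent\textbf{Key words.} Algebraic multigrid, spectral coarse spaces, multiplicative Schwarz, restricted additive Schwarz, sharp convergence bounds

\noindent\textbf{MSC codes.} 65F08, 65F10, 65N55

\section{Introduction}

Local generalized eigenproblems give domain decomposition (DD) methods a way to reach a prescribed convergence rate on difficult symmetric positive definite (SPD) systems \cite{geneo}. The LS-AMG-DD solver of Southworth, Al Daas, Wimmer, and Threlfall \cite{lsamg} brings this idea into algebraic multigrid (AMG) for matrices $A=G^\top G$, a class that includes many conforming finite-element discretizations \cite{conforming}. Its interpolation is built from eigenvectors on disjoint aggregates, and its smoother is a Schwarz iteration.

Krzysik, Southworth, and Al Daas \cite{KSA} analyzed the two-level cycle. Write its convergence factor as $1-1/\K$. Their main theorem states that, if the smoother $M$ converges in the $A$-norm, then
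\begin{equation}\label{eq:old}
\K\le\lambda_{\max}(D^{-1}\widetilde M)\,\tm .
\end{equation}
Here $D$ is the aggregate-wise block diagonal of $A$, $\widetilde M$ is the symmetrized smoother, and $\tm$ is the largest discarded local eigenvalue. If a row of $G$ touches at most $\nu$ aggregates and $\mu$ overlapping subdomains, they deduce $\K\le\nu\tm$ for damped block Jacobi and $\K\le\mu\tm$ for damped additive Schwarz. They obtain no explicit bound for multiplicative Schwarz, which performs very well in their experiments, or for restricted additive Schwarz (RAS), which is the smoother of \cite{lsamg} and can violate the hypothesis of \eqref{eq:old}. Their conclusion leaves open how to estimate $\lambda_{\max}(D^{-1}\widetilde M)$ for such smoothers, and whether an estimate would give sharp bounds.

Here we answer both questions for multiplicative Schwarz, as part of a worst-case analysis of the cycle. We first replace \eqref{eq:old} by a bound that is never larger, needs no hypothesis on the smoother, and is finite exactly when the cycle converges (Theorem~\ref{thm:general}). We then prove the following explicit estimates, in which $2\le\nu\le\mu$, $\tau>1$ is the cutoff, and $\sigma_k:=1/(2\sin\frac{\pi}{4k+2})$.

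\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
\hline
smoother & $\K$ is at most & worst case is at least\\
\hline
best of any fixed radius & $1+\nu(\tau-1)$ & $1+\nu(\tau-1)$\\
block Gauss--Seidel & $1+\sigma_\nu^2(\tau-1)$ & $1+\sigma_\nu^2(\tau-1)^2/\tau$\\
multiplicative Schwarz & $\min\{\sigma_\mu^2,\nu\mu\}\,\tau$ & $\max\{\sigma_\nu^2,\nu\mu/8\}\,(\tau-1)^2/\tau$\\
\hline
\end{tabular}
\end{center}

\noindent The worst case is a supremum over Gram factors, aggregations, and orderings, with $\mu$ unrestricted in the first two rows. The upper bound in the first row is achieved by a block-diagonal smoother. For RAS, we locate the largest value of $\tau-1$ that guarantees convergence, up to an absolute factor, as a function of $\mu\ge3$.

The paper is organized as follows. Section~\ref{sec:prelim} recalls the solver and the two-level identity. Section~\ref{sec:general} contains the general theory, and Section~\ref{sec:concrete} applies it to specific smoothers. Section~\ref{sec:sharp} proves the lower bounds. Section~\ref{sec:compare} relates the results and techniques to earlier work, and Section~\ref{sec:conclusion} concludes.

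\section{Preliminaries}\label{sec:prelim}

\subsection{Background on LS-AMG-DD}

We use the setting of \cite[Sec.~2]{KSA}. Let $A=G^\top G\in\mathbb R^{n\times n}$ be SPD, where $G$ has no zero rows. Let $\omega_1,\dots,\omega_{n_{\rm agg}}$ be any partition of the degrees of freedom (DOFs) into aggregates. A row \emph{touches} a set of DOFs if its support meets that set, and the \emph{multiplicity} of a row is the number of aggregates it touches. The overlap $\Omega_i$ is the union of the supports of the rows of $G$ touching $\omega_i$, and $\Gamma_i:=\Omega_i\setminus\omega_i$. For a DOF set $\mathcal Q$, let $R_{\mathcal Q}$ be the restriction to $\mathcal Q$, and let $P_{\mathcal Q}$ be the $A$-orthogonal projector onto the vectors supported in $\mathcal Q$. The Euclidean norm is denoted by $|\cdot|$.

Let $\nu_i$ be the largest multiplicity of a row touching $\omega_i$, and put $\nu_\omega:=\max_i\nu_i$. Let $\nu_\Omega\ge\nu_\omega$ be the largest number of overlaps touched by one row. As in \cite[Sec.~4.1]{KSA}, the Cauchy--Schwarz inequality in each row gives
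\begin{equation}\label{eq:overlap}
\Big\|\sum_i\bm v_i\Big\|_A^2\le\nu_\Omega\sum_i\|\bm v_i\|_A^2
\qquad\text{if each $\bm v_i$ is supported in $\Omega_i$.}
\end{equation}

Let $H_i=[H_{\omega_i}\ H_{\Gamma_i}]$ consist of the rows touching $\omega_i$, each restricted to $\Omega_i$ and divided by the square root of its multiplicity. Then
\begin{equation}\label{eq:split}
A=\sum_iR_{\Omega_i}^\top H_i^\top H_iR_{\Omega_i}.
\end{equation}
If $\Pi_{\Gamma_i}$ is the Euclidean projector onto $\range(H_{\Gamma_i})$, the Schur complement of $H_i^\top H_i$ onto $\omega_i$ is given by \cite[Lem.~3.6]{KSA}
\begin{equation}\label{eq:schur}
S_i=H_{\omega_i}^\top(I-\Pi_{\Gamma_i})H_{\omega_i},
\qquad
\|\bm v\|_{S_i}^2=\min_{\bm w}|H_{\omega_i}\bm v+H_{\Gamma_i}\bm w|^2 .
\end{equation}
Put $A_i:=R_{\omega_i}AR_{\omega_i}^\top$, $D:=\diag(A_i)$, and $S:=\diag(S_i)$. The matrix $D$ is called $M_{\omega{\rm J}}$ in \cite{KSA}.

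The local problem $A_i\bm\varphi=\lambda S_i\bm\varphi$ has an $A_i$-orthogonal eigenbasis with eigenvalues in $[1,\infty]$, where $\infty$ corresponds to $\ker S_i$. Given $\tau_{\rm cut}\ge1$, the columns of the interpolation $P$ are the eigenvectors with $\lambda>\tau_{\rm cut}$, extended by zero. The remaining eigenvectors are \emph{discarded}, and we assume that there is at least one. Let $\tau_i$ be the largest discarded eigenvalue on $\omega_i$, or $1$ if there is none, and put $\tm:=\max_i\tau_i\le\tau_{\rm cut}$.

Let the columns of $Y$ be the discarded eigenvectors, extended by zero and normalized in the $S$-seminorm. Let $\Lambda$ be the diagonal matrix of their eigenvalues. Then
\begin{equation}\label{eq:Y}
Y^\top SY=I,\qquad DY=SY\Lambda,\qquad \ker P^\top=\range(SY).
\end{equation}
The last identity holds because $P^\top DY=0$ and $[P\ Y]$ is square and invertible.

\subsection{Background on the two-level identity}

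Let $\Pi_A$ be the $A$-orthogonal projector onto $\range(P)$. The cycle has error propagator
\[
\E=(I-M^{-\top}A)(I-\Pi_A)(I-M^{-1}A).
\]
Despite the customary notation, $M^{-1}$ may be any real $n\times n$ matrix. Set $\K:=(1-\|\E\|_A)^{-1}$ if $\|\E\|_A<1$, and $\K:=\infty$ otherwise. Define
\[
X:=M^{-1}+M^{-\top}-M^{-1}AM^{-\top}.
\]
With $\bm r=A\bm e$, the energy removed from $\bm e$ by post-smoothing is
\begin{equation}\label{eq:decrement}
\|\bm e\|_A^2-\|(I-M^{-\top}A)\bm e\|_A^2=\bm r^\top X\bm r .
\end{equation}
Thus the smoother converges in the $A$-norm exactly when $X\succ0$, and then $X=\widetilde M^{-1}$. The two smoothing factors in $\E$ are $A$-adjoint, which gives the standard identity (see, e.g., \cite{MO,Notay})
\begin{equation}\label{eq:half}
\|\E\|_A=\|(I-\Pi_A)(I-M^{-1}A)\|_A^2=\|(I-M^{-\top}A)(I-\Pi_A)\|_A^2 .
\end{equation}
Hence, whether or not $X$ is definite,
\begin{equation}\label{eq:identity}
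1-\|\E\|_A=\min_{\bm e\ne0,\ P^\top A\bm e=0}\frac{(A\bm e)^\top X(A\bm e)}{\|\bm e\|_A^2}.
\end{equation}

\section{General two-level theory}\label{sec:general}

The proof of \eqref{eq:old} in \cite{KSA} rests on the inequality $S\preceq A$. In Section~\ref{sec:gram} we show that the difference $A-S$ also inherits the locality of $G$. In Section~\ref{sec:thm} we prove the general bound.

\subsection{A local Gram factor for the remainder}\label{sec:gram}

\begin{lemma}[Gram remainder]\label{lem:gram}
One has $A=S+\widehat G^\top\widehat G$, where for each row of $\widehat G$ there is a row of $G$ touching every aggregate that it touches. Consequently,
\begin{equation}\label{eq:Mhat}
S\preceq A\preceq\widehat M:=\diag\big(S_i+\nu_i(A_i-S_i)\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $F_i:=(I-\Pi_{\Gamma_i})H_i=[(I-\Pi_{\Gamma_i})H_{\omega_i}\ \ 0]$. The ranges of $F_i$ and $H_i-F_i$ are orthogonal, so
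\[
H_i^\top H_i=\begin{bmatrix}S_i&0\\0&0\end{bmatrix}+(H_i-F_i)^\top(H_i-F_i).
\]
Stack the matrices $(H_i-F_i)R_{\Omega_i}$ to form $\widehat G$. Then \eqref{eq:split} gives $A=S+\widehat G^\top\widehat G$. Subtracting $F_i$ changes a row of $H_i$ only on $\omega_i$, which that row already touches. This proves the first statement.

Write $\bm w=\sum_i\bm w_i$ with $\bm w_i$ supported in $\omega_i$. A row $\widehat{\bm g}^\top$ of $\widehat G$ that touches $\omega_i$ touches at most $\nu_i$ aggregates. Hence $(\widehat{\bm g}^\top\bm w)^2\le\sum_i\nu_i(\widehat{\bm g}^\top\bm w_i)^2$. The diagonal blocks of $\widehat G^\top\widehat G$ are $A_i-S_i$, so summing over rows proves \eqref{eq:Mhat}.
\end{proof}

\subsection{General two-level convergence}\label{sec:thm}

By \eqref{eq:Y}, the errors in \eqref{eq:identity} are exactly the vectors $\bm e=A^{-1}SY\bm\gamma$ with $\bm\gamma\neq0$. They satisfy $\|\bm e\|_A^2=\bm e^\top SY\bm\gamma\le\|\bm e\|_S|\bm\gamma|\le\|\bm e\|_A|\bm\gamma|$, so
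\begin{equation}\label{eq:dual}
\|A^{-1}SY\bm\gamma\|_A\le|\bm\gamma| .
\end{equation}

\begin{theorem}[Error propagator bound]\label{thm:general}
Let $M^{-1}$ be arbitrary, and put $\theta:=\lambda_{\min}(Y^\top SXSY)$. Then $\|\E\|_A<1$ if and only if $\theta>0$, and in that case
\[
\K\le1/\theta .
\]
If the smoother converges in the $A$-norm, then $1/\theta\le\lambda_{\max}(D^{-1}\widetilde M)\,\tm$.
\end{theorem}

\begin{proof}
For $\bm e=A^{-1}SY\bm\gamma$, the numerator in \eqref{eq:identity} is $\bm\gamma^\top Y^\top SXSY\bm\gamma$. The minimum is therefore positive exactly when $\theta>0$, and by \eqref{eq:dual} it is then at least $\theta$. For the last claim, let $c:=\lambda_{\max}(D^{-1}\widetilde M)$. Then $X\succeq c^{-1}D^{-1}$, and \eqref{eq:Y} gives $Y^\top SD^{-1}SY=\Lambda^{-1}\succeq\tm^{-1}I$.
\end{proof}

Thus Theorem~\ref{thm:general} contains \eqref{eq:old}, which is \cite[Thm.~3.8]{KSA}. Applying $Y^\top SXSY$ requires only local data and products with $A$, $M^{-1}$, and $M^{-\top}$. Lemma~\ref{lem:chain} will exhibit problems on which the bound is an equality for every smoother.

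\begin{corollary}\label{cor:transfer}
Let $c_i\ge1$ and $\mathcal M:=\diag(S_i+c_i(A_i-S_i))$. If $X\succeq\mathcal M^{-1}$, then
\[
\K\le\max_i\,[1+c_i(\tau_i-1)].
\]
\end{corollary}

\begin{proof}
A column $\bm\varphi$ of $Y$ on $\omega_i$, with eigenvalue $\lambda$, satisfies $\mathcal M\bm\varphi=[1+c_i(\lambda-1)]S\bm\varphi$. Hence $Y^\top S\mathcal M^{-1}SY$ is diagonal with entries $[1+c_i(\lambda-1)]^{-1}$. Apply Theorem~\ref{thm:general}.
\end{proof}

\section{Concrete two-level estimates}\label{sec:concrete}

We now treat block-diagonal smoothers, multiplicative smoothers, and RAS. All local solves are exact.

\subsection{Block-diagonal smoothers}

Define
\[
\beta:=\min\Big\{\lambda_{\max}(D^{-1}A),\ \nu_\omega-\frac{\nu_\omega-1}{\tm}\Big\}.
\]
By \eqref{eq:Mhat}, $Y^\top AY\preceq\nu_\omega\Lambda-(\nu_\omega-1)I$. Since $\Lambda\preceq\tm I$ and $Y^\top DY=\Lambda$, it follows that
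\begin{equation}\label{eq:beta}
Y^\top AY\preceq\beta\,Y^\top DY=\beta\Lambda .
\end{equation}

\begin{theorem}\label{thm:jacobi}
For the smoother $M=\widehat M$ in \eqref{eq:Mhat},
\[
\K\le\max_i\,[1+\nu_i(\tau_i-1)]\le1+\nu_\omega(\tm-1).
\]
For damped block Jacobi, $M^{-1}=\zeta D^{-1}$ with $0<\zeta<2/\beta$, one has $\K\le\tm/[\zeta(2-\zeta\beta)]$. In particular, $\zeta=1/\beta$ gives $\K\le\beta\tm\le1+\nu_\omega(\tm-1)$.
\end{theorem}

\begin{proof}
In the first case, $X=\widehat M^{-1}(2\widehat M-A)\widehat M^{-1}\succeq\widehat M^{-1}$, and Corollary~\ref{cor:transfer} applies. In the second, $D^{-1}SY=Y\Lambda^{-1}$ and \eqref{eq:beta} give
\[
Y^\top SXSY=2\zeta\Lambda^{-1}-\zeta^2\Lambda^{-1}Y^\top AY\Lambda^{-1}\succeq\zeta(2-\zeta\beta)\Lambda^{-1}.
\]
Now apply Theorem~\ref{thm:general}.
\end{proof}

The damping $1/\beta$ is at least the value $1/\lambda_{\max}(D^{-1}A)$ used in \cite{KSA}. A footnote in \cite[Sec.~3.6]{KSA} mentions sharper estimates for block Jacobi without stating them, so we cannot compare with those.

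\subsection{Multiplicative Schwarz and block Gauss--Seidel}

For sets $\mathcal Q_i\supseteq\omega_i$ and $0<\zeta<2$, define the smoother by
\[
I-M^{-\top}A=(I-\zeta P_{\mathcal Q_{n_{\rm agg}}})\cdots(I-\zeta P_{\mathcal Q_1}).
\]
The numbering is arbitrary, and ``ordering'' will always mean the order of this post-smoothing sweep. With $\zeta=1$, the choice $\mathcal Q_i=\Omega_i$ is multiplicative Schwarz, and $\mathcal Q_i=\omega_i$ is block Gauss--Seidel.

Let $T_k$ be the $k\times k$ matrix with ones on and below the diagonal and zeros above it. The inverse of $T_kT_k^\top$ is the second-difference matrix with one Dirichlet end and one Neumann end. Its eigenvalues are $4\sin^2\frac{(2l-1)\pi}{4k+2}$, $1\le l\le k$. Hence
\begin{equation}\label{eq:sigma}
\|T_k\|_2=\sigma_k=\frac1{2\sin\frac{\pi}{4k+2}},\qquad \frac{2k}{\pi}\le\sigma_k\le k .
\end{equation}
The sequence $\sigma_k$ is increasing, and we set $\sigma_0:=0$.

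\begin{theorem}[Multiplicative smoothers]\label{thm:ms}
The following hold in every ordering.
\begin{enumerate}
\item[(a)] For overlapping multiplicative Schwarz,
\[
\lambda_{\max}(D^{-1}\widetilde M)\le\min\{\sigma_{\nu_\Omega}^2,\ \nu_\omega\nu_\Omega\},
\qquad
\K\le\min\{\sigma_{\nu_\Omega}^2,\ \nu_\omega\nu_\Omega\}\,\tm .
\]
\item[(b)] For $\mathcal Q_i=\Omega_i$ and $\zeta=1/(1+\sigma_{\nu_\Omega-1})$, one has $\K\le(1+2\sigma_{\nu_\Omega-1})\tm\le(2\nu_\Omega-1)\tm$.
\item[(c)] For block Gauss--Seidel, $\K\le1+\sigma_{\nu_\omega}^2(\tm-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\bm e_0\in\mathbb R^n$, and set $\bm r:=A\bm e_0$, $\bm d_i:=\zeta P_{\mathcal Q_i}\bm e_{i-1}$, and $\bm e_i:=\bm e_{i-1}-\bm d_i$. Summing the energy removed in each step, we get from \eqref{eq:decrement}
\begin{equation}\label{eq:sum}
\bm r^\top X\bm r=\frac{2-\zeta}{\zeta}\sum_i\|\bm d_i\|_A^2 .
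\end{equation}
Let $\bm w=\sum_i\bm w_i$ with $\bm w_i$ supported in $\omega_i$. Since $\omega_i\subseteq\mathcal Q_i$, we have $(\bm e_{i-1},\bm w_i)_A=\zeta^{-1}(\bm d_i,\bm w_i)_A$. Writing $\bm e_0=\bm e_{i-1}+\sum_{k<i}\bm d_k$ gives
\begin{equation}\label{eq:telescope}
\bm r^\top\bm w=\sum_i\Big[\zeta^{-1}(\bm d_i,\bm w_i)_A+\sum_{k<i}(\bm d_k,\bm w_i)_A\Big].
\end{equation}

We expand the right-hand side over the rows of $G$. Let $\mathcal I\subseteq\mathcal J$ index the aggregates and the sets $\mathcal Q_k$, respectively, that a row $\bm g^\top$ touches. Put $\bm a:=(\bm g^\top\bm w_i)_{i\in\mathcal I}$ and $\bm b:=(\bm g^\top\bm d_k)_{k\in\mathcal J}$. This row contributes $\bm a^\top C\bm b$, where $C$ consists of $|\mathcal I|$ rows of $\zeta^{-1}I+(T_{|\mathcal J|}-I)$. Over all rows of $G$, the terms $|\bm a|^2$ sum to $\|\bm w\|_D^2$, and the terms $|\bm b|^2$ sum to $\sum_k\|\bm d_k\|_A^2$. If $\|C\|_2\le s$ for every row, then Cauchy--Schwarz and \eqref{eq:sum} give
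\[
(\bm r^\top\bm w)^2\le c\,\|\bm w\|_D^2\;\bm r^\top X\bm r,\qquad c:=\frac{\zeta s^2}{2-\zeta}.
\]
Taking $\bm w=D^{-1}\bm r$ shows that $X\succeq c^{-1}D^{-1}$. Hence the smoother converges, $\lambda_{\max}(D^{-1}\widetilde M)\le c$, and $\K\le c\,\tm$.

For (a), $C$ is a submatrix of $T_{\nu_\Omega}$ with at most $\nu_\omega\nu_\Omega$ entries. We may thus take $s^2=\min\{\sigma_{\nu_\Omega}^2,\nu_\omega\nu_\Omega\}$.

For (b), $T_k-I$ is $T_{k-1}$ bordered by zeros. We may thus take $s=\zeta^{-1}+\sigma_{\nu_\Omega-1}$, and the stated $\zeta$ gives $c=1+2\sigma_{\nu_\Omega-1}$.

For (c), put $\bm d:=\sum_i\bm d_i$, so that $\bm r^\top X\bm r=\|\bm d\|_D^2$. Insert $A=S+\widehat G^\top\widehat G$ into \eqref{eq:telescope}. Since $S$ is block diagonal, it contributes $\bm d^\top S\bm w$. By Lemma~\ref{lem:gram}, the row-wise argument applies to $\widehat G$ with $s=\sigma_{\nu_\omega}$. Therefore
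\[
|\bm r^\top\bm w|\le\|\bm d\|_S\|\bm w\|_S+\sigma_{\nu_\omega}\|\bm d\|_{D-S}\|\bm w\|_{D-S}\le\|\bm d\|_D\|\bm w\|_{\mathcal M},
\]
where $\mathcal M:=S+\sigma_{\nu_\omega}^2(D-S)$. Taking $\bm w=\mathcal M^{-1}\bm r$ gives $X\succeq\mathcal M^{-1}$, and Corollary~\ref{cor:transfer} applies.
\end{proof}

\subsection{Restricted additive Schwarz}

Undamped RAS restricts each overlapping correction to its aggregate, so its transpose restricts the residual instead. Let $\bm r=A\bm e$, and let $\bm r_i$ equal $\bm r$ on $\omega_i$ and vanish elsewhere. Then
\begin{equation}\label{eq:ras}
M^{-\top}\bm r=\sum_iP_{\Omega_i}A^{-1}\bm r_i=\sum_i(\bm z_i+\bm q_i),
\end{equation}
where $\bm z_i:=P_{\omega_i}A^{-1}\bm r_i=P_{\omega_i}\bm e$ is the block-Jacobi correction and $\bm q_i:=(P_{\Omega_i}-P_{\omega_i})A^{-1}\bm r_i$. This smoother need not converge by itself \cite[Sec.~3.4]{KSA}, and the next result does not assume that it does.

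\begin{theorem}\label{thm:ras}
Let $\delta:=\tm-1$. For undamped RAS,
\[
\|\E\|_A\le\big(\sqrt{\nu_\omega}+\sqrt{\nu_\Omega}\big)^2\,\delta\,\big(1+(\nu_\omega-1)\delta\big).
\]
In particular, $\|\E\|_A\le24/25$ if $\tm\le1+1/(5\nu_\Omega)$.
\end{theorem}

\begin{proof}
Let $\bm r=A\bm e=SY\bm\gamma$. Then $\bm r_i=SY\bm\gamma_i$, where $\bm\gamma_i$ keeps the entries of $\bm\gamma$ belonging to $\omega_i$, and $\bm z_i=Y\Lambda^{-1}\bm\gamma_i$. Hence $|\bm\gamma_i|^2\le\tm\|\bm z_i\|_A^2$. The vectors $\bm z_i$ and $\bm q_i$ are $A$-orthogonal, and $\|\bm z_i+\bm q_i\|_A\le|\bm\gamma_i|$ by \eqref{eq:dual}. It follows that $\|\bm q_i\|_A^2\le\delta\|\bm z_i\|_A^2$. With $\bm z:=\sum_i\bm z_i$ and $\bm q:=\sum_i\bm q_i$, \eqref{eq:overlap} gives $\|\bm q\|_A^2\le\nu_\Omega\delta\|\bm z\|_D^2$.

Next, \eqref{eq:dual}, the identity $\bm z=D^{-1}\bm r$, and \eqref{eq:beta} give
\[
\|\bm e\|_A^2\le\tm\|\bm z\|_D^2,\qquad(\bm e,\bm z)_A=\|\bm z\|_D^2,\qquad\|\bm z\|_A^2\le\beta\|\bm z\|_D^2 .
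\]
Since $\beta\le1+(\nu_\omega-1)\delta$, we obtain $\|\bm e-\bm z\|_A^2\le(\tm-2+\beta)\|\bm z\|_D^2\le\nu_\omega\delta\|\bm z\|_D^2$. The last two displayed relations and Cauchy--Schwarz also give $\|\bm z\|_D^2\le\beta\|\bm e\|_A^2$. The triangle inequality for $\bm e-\bm z-\bm q$, together with \eqref{eq:half}, proves the bound. If $\nu_\Omega\delta\le1/5$, the bound is at most $\frac45\cdot\frac65$.
\end{proof}

\section{Sharpness of the estimates}\label{sec:sharp}

All of our lower bounds come from one chain of aggregates, introduced in Section~\ref{sec:chain}. Sections~\ref{sec:local} and~\ref{sec:nonoverlap} treat local and nonoverlapping smoothers. Section~\ref{sec:overlap} modifies the chain to treat overlapping smoothers.

\subsection{A model chain}\label{sec:chain}

Fix $\nu\ge2$, $\delta>0$, and an even integer $N\ge2$. The aggregates are \emph{link} $0$, equal to $\{y_0\}$, and, for $1\le t\le N$, link $t$, equal to $\{x_t,y_t\}$, together with the \emph{leaves} $\{p_{t,j}\}$, $1\le j\le\nu-2$. Written as linear forms, the rows of $G$ are the \emph{interior rows}
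\[
\frac{y_0}{\sqrt\delta},\qquad\frac{y_t-x_t}{\sqrt{2\delta}},\qquad\frac{p_{t,j}}{\sqrt\delta},
\]
and the \emph{coupling rows}
\[
f_t:=x_t-y_{t-1}+\sum_jp_{t,j},\qquad1\le t\le N .
\]
Thus $\nu_\omega=\nu$. The matrix $G$ is square, and forward substitution shows that it is invertible.

\begin{lemma}\label{lem:chain}
For the chain with $\tau_{\rm cut}\ge1+\delta$, one has $\tm=1+\delta$. For every $\bm v$, all coupling rows vanish on $\bm e:=(I-\Pi_A)\bm v$, and
\[
\|\bm e\|_A=\|\bm v\|_S,\qquad A\bm e=S\bm v .
\]
Moreover, $1-\|\E\|_A=\theta$ for every smoother.
\end{lemma}

\begin{proof}
Each coupling row touching $\omega_i$ contains a DOF of $\Gamma_i$ that occurs in no other row touching $\omega_i$. These rows can therefore be annihilated in \eqref{eq:schur}, so $\|\bm v\|_S^2$ is the sum of the squared interior rows. The eigenvalue on a leaf or on link $0$ is $1+\delta$. On link $t$ with $0<t<N$, the kernel of $S_i$ is spanned by $(1,1)$, and $(1,-1)$ has eigenvalue $1+\delta$. On link $N$ the kernel is the same, and $(0,1)$ has eigenvalue $1$.

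Hence $\range(P)=\ker S$ consists of the vectors on which all interior rows vanish. Since $G$ is invertible, $I-\Pi_A$ sets the coupling rows to zero and preserves the interior rows. This proves the two identities. Taking $\bm v=Y\bm\gamma$ gives equality in \eqref{eq:dual}, and the last claim follows from \eqref{eq:identity}.
\end{proof}

Let $\bm h$ be the vector with $y_0=\delta$, $y_t-x_t=2\delta$, $p_{t,j}=-\delta$, and $f_t=1$ for all $t,j$. At each DOF other than $y_N$, the contributions of the interior row and the coupling row to $A\bm h$ cancel. Thus
\begin{equation}\label{eq:h}
A\bm h\text{ is the unit vector at }y_N,\qquad\|\bm h\|_A^2=\delta+N(1+\nu\delta).
\end{equation}

\subsection{A lower bound for all local smoothers}\label{sec:local}

Call two aggregates adjacent if some row of $G$ touches both. We say that a smoother has \emph{radius} $\varrho$ if $R_{\omega_i}M^{-1}R_{\omega_k}^\top=0$ whenever $\omega_i$ and $\omega_k$ are at distance greater than $\varrho$. Any fixed number of block-Jacobi, additive Schwarz, or RAS steps, with arbitrary damping parameters, has a fixed radius. So does a multiplicative sweep over a fixed number of colors.

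\begin{theorem}[Optimal local smoothing]\label{thm:local}
For all $\nu\ge2$, $\tau>1$, and integers $\varrho\ge0$,
\[
\sup\ \inf_{M^{-1}\text{ of radius }\varrho}\K=1+\nu(\tau-1),
\]
where the supremum is over all Gram factors and aggregations with $\nu_\omega\le\nu$, and $\tau_{\rm cut}=\tau$.
\end{theorem}

\begin{proof}
The smoother $\widehat M$ has radius $0$, so Theorem~\ref{thm:jacobi} gives the upper bound. For the lower bound, take the chain with $\delta=\tau-1$ and $N>\varrho$. By \eqref{eq:h}, $\bm v:=(I-M^{-1}A)\bm h$ agrees with $\bm h$ on all links and leaves of index $t\le N-\varrho-1$. By \eqref{eq:half} and Lemma~\ref{lem:chain},
\[
\|\E\|_A\ge\frac{\|\bm v\|_S^2}{\|\bm h\|_A^2}\ge\frac{(N-\varrho-1)\nu\delta}{\delta+N(1+\nu\delta)}.
\]
The right-hand side does not depend on $M^{-1}$, and it tends to $1-1/(1+\nu\delta)$ as $N\to\infty$.
\end{proof}

\subsection{Block Gauss--Seidel and block Jacobi}\label{sec:nonoverlap}

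Give color $1$ to the odd links, color $2$ to the even links, and color $2+j$ to the leaves $\{p_{t,j}\}$. Each coupling row touches one aggregate of each color. Let $\bm\phi_i$ be supported on $\omega_i$, with value $1$ on a leaf, $-1$ on link $0$, and $(1,-1)$ on any other link. Then $S\bm\phi_i=\bm\phi_i/\delta$, and each coupling row touching $\omega_i$ equals $1$ on $\bm\phi_i$. Except on link $N$, the restrictions of these rows to $\omega_i$ sum to $\bm\phi_i$, and $D\bm\phi_i=(1+1/\delta)\bm\phi_i$.

\begin{lemma}\label{lem:gs}
Consider the chain with $\tau_{\rm cut}\ge1+\delta$.
\begin{enumerate}
\item[(a)] Block Gauss--Seidel, ordered by color, has $\liminf_{N\to\infty}\K\ge1+\sigma_\nu^2\delta^2/(1+\delta)$.
\item[(b)] If $(\nu-2)\delta>1$, then undamped block Jacobi has $\|\E\|_A>1$ for large $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\bm a\in\mathbb R^\nu$, let $\bm w$ equal $a_c\bm\phi_i$ on each aggregate $\omega_i$ of color $c$, and put $\bm e:=(I-\Pi_A)\bm w$. The values $|\bm\phi_i|^2$ sum to $N+O(1)$ over each color. By Lemma~\ref{lem:chain},
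\[
A\bm e=\bm w/\delta,\qquad\|\bm e\|_A^2=N|\bm a|^2/\delta+O(1).
\]

For (a), choose $\bm b$ with $|\bm b|=1$ and $|T_\nu\bm b|=\sigma_\nu$, and set $\bm a:=(I+\delta T_\nu)\bm b$. We claim that the correction on an aggregate of color $c$ is $b_c\bm\phi_i$, except on the link and leaves of index $N$. Indeed, by induction on $c$, the residual on such an aggregate when it is visited is
\[
\Big(a_c/\delta-\sum_{c'<c}b_{c'}\Big)\bm\phi_i=(1+1/\delta)\,b_c\bm\phi_i .
\]
The exceptional corrections do not depend on $N$. By \eqref{eq:sum}, the energy removed is $N(1+1/\delta)+O(1)$, so \eqref{eq:identity} gives $\liminf\K\ge|\bm a|^2/(1+\delta)$. Finally, $T_\nu+T_\nu^\top\succeq I$ implies $|\bm a|^2\ge1+\delta+\delta^2\sigma_\nu^2$.

For (b), take $\bm a=(1,\dots,1)^\top$. The correction $\bm z=D^{-1}A\bm e$ equals $\bm w/(1+\delta)$ except on link $N$, and $\|\bm w\|_A^2=N(\nu/\delta+\nu^2)+O(1)$. Hence
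\[
\frac{2(\bm e,\bm z)_A-\|\bm z\|_A^2}{\|\bm e\|_A^2}\longrightarrow\frac2{1+\delta}-\frac{1+\nu\delta}{(1+\delta)^2}=\frac{1-(\nu-2)\delta}{(1+\delta)^2}<0 .\qedhere
\]
\end{proof}

Letting $\delta\to\infty$ in (a) shows that the coefficient $\sigma_{\nu_\omega}^2$ in Theorem~\ref{thm:ms}(c) cannot be reduced.

\subsection{Overlapping smoothers}\label{sec:overlap}

Let $K^*(\nu,\mu,\tau)$ be the supremum of $\K$ for overlapping multiplicative Schwarz with $\tau_{\rm cut}=\tau$, taken over all Gram factors, aggregations, and orderings with $\nu_\omega\le\nu$ and $\nu_\Omega\le\mu$.

Both constructions below use a large parameter $L$, and we call a row carrying the factor $\sqrt L$ \emph{stiff}. The map $\bm v\mapsto G\bm v$ is an isometry from the $A$-norm to the Euclidean norm. It carries $P_{\mathcal Q}$ to the Euclidean projector onto the span of the columns of $G$ indexed by $\mathcal Q$. If a basis of this span converges to linearly independent vectors as $L\to\infty$, then the projector converges to the projector onto their span. We always take this limit with $N$ fixed.

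The first construction makes the overlap ineffective.

\begin{lemma}\label{lem:stiff}
For $\nu\ge2$ and $\tau>1$,
\[
K^*(\nu,\nu,\tau)\ge1+\sigma_\nu^2\frac{(\tau-1)^2}{\tau}.
\]
If $\nu\ge3$ and $\tau>1+1/(\nu-2)$, there is also a problem with $\nu_\omega=\nu_\Omega=\nu$ and $\tau_{\rm cut}=\tau$ for which undamped RAS has $\|\E\|_A>1$.
\end{lemma}

\begin{proof}
\emph{Construction.} Take the chain with $0<\delta<\tau-1$. Each DOF $\xi\ne y_N$ occurs in exactly one coupling row. Add a twin $\xi'$ to its aggregate, replace $\xi$ by $\xi'$ in that coupling row, and append the interior row $\sqrt L(\xi'-\xi)$. The new factor $G_L$ is square and invertible, and each $\Gamma_i$ consists of twins. A twin lies in $\Omega_i$ exactly when its coupling row touches $\omega_i$, while an original DOF lies only in the overlap of its own aggregate. Hence $\nu_\Omega=\nu_\omega=\nu$.

\emph{Coarse space.} As in Lemma~\ref{lem:chain}, $S$ is the Gram matrix of the interior rows. The quadratic form of $D-S$ is the sum of the squared twins. On a leaf or on link $0$, Cauchy--Schwarz gives $\xi'^2\le(\delta+1/L)\|\bm v\|_{S_i}^2$. On link $t$ with $0<t<N$, an eigenvector $\bm v$ with finite eigenvalue is $A_i$-orthogonal to the constants. This means $x_t'+y_t'=0$, and so
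\[
x_t'^2+y_t'^2=\tfrac12(y_t'-x_t')^2\le(\delta+1/L)\|\bm v\|_{S_i}^2 .
\]
On link $N$, the same orthogonality gives $x_N'=0$. Thus all finite eigenvalues are at most $1+\delta+1/L$, and $\range(P)=\ker S$ for large $L$.

Let $\bm e$ be $A$-orthogonal to the coarse space of the original chain, and define $\bm e_L$ by $G_L\bm e_L=(G\bm e,0)$, with zeros in the stiff rows. It has the same energy as $\bm e$. Its coupling rows vanish, so it is $A$-orthogonal to the new coarse space.

\emph{Smoothing.} The columns of $\xi$ and $\xi'$ sum to the original column of $\xi$. The column of $\xi'$, divided by $\sqrt L$, tends to the coordinate vector of its stiff row. Therefore, on vectors vanishing in the stiff rows, the projectors for both $\Omega_i$ and $\omega_i$ tend to the projector for $\omega_i$ in the original chain. It follows that the energy removed from $\bm e_L$ by multiplicative Schwarz tends to that removed from $\bm e$ by block Gauss--Seidel. The first claim follows from Lemma~\ref{lem:gs}(a) on letting $L\to\infty$, then $N\to\infty$, and then $\delta\to\tau-1$.

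For RAS, apply \eqref{eq:ras} to $\bm e_L$. The vectors $G_L\bm z_i$ tend to the images of the block-Jacobi corrections of $\bm e$. For $\bm v$ supported in $\Omega_i$,
\[
(\bm q_i,\bm v)_A=\bm r_i^\top\bm v-(\bm z_i,\bm v)_A=-\sum_{\xi'\in\Gamma_i}(A\bm z_i)_{\xi'}\,v_{\xi'} .
\]
Up to sign, $(A\bm z_i)_{\xi'}$ is the value of a coupling row on $\bm z_i$, so its modulus is at most $\|\bm z_i\|_A$. The stiff rows give $L\sum_{\xi'\in\Gamma_i}v_{\xi'}^2\le\|\bm v\|_A^2$. Since $|\Gamma_i|\le2\nu$, taking $\bm v=\bm q_i$ yields $\|\bm q_i\|_A\le\sqrt{2\nu/L}\,\|\bm z_i\|_A\to0$. The energy removed by RAS thus tends to that removed by undamped block Jacobi. Choose $\delta>1/(\nu-2)$ and apply Lemma~\ref{lem:gs}(b).
\end{proof}

Since $\E$ is $A$-self-adjoint, $\|\E\|_A>1$ means that the iteration diverges. By Theorem~\ref{thm:ras} and Lemma~\ref{lem:stiff}, for $\mu\ge3$ the threshold for $\tau-1$ below which RAS smoothing succeeds on all problems with $\nu_\Omega\le\mu$ lies between $1/(5\mu)$ and $1/(\mu-2)$.

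The second construction makes the overlap harmful. A sequence of overlapping solves rotates the removable part of the error, with little loss of energy, into a direction that the later solves do not see.

\begin{lemma}\label{lem:rotate}
For $\nu\ge2$, $k\ge2$, and $\tau>1$,
\[
K^*(\nu,\,k+2\nu-1,\,\tau)\ge\frac{4k\nu}{\pi^2}\,\frac{(\tau-1)^2}{\tau}.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Take the chain with $\delta=\tau-1$, and call its rows and aggregates \emph{old}. Write $\bm\phi_t$ for the vector $\bm\phi_i$ of an odd link $t$. Put $c:=\|\bm\phi_t\|_A=\sqrt{2\tau/\delta}$ and $\vartheta_l:=l\pi/(2k)$. For each odd $t$, add DOFs $\xi_1,\dots,\xi_k$ to link $t$, and create $k$ new aggregates $\{\eta_l,\eta_l'\}$. In the old rows, replace $x_t$ and $y_t$ by
\[
\bar x_t:=x_t+\sum_l\xi_l\sin\vartheta_l,\qquad\bar y_t:=y_t-\sum_l\xi_l\sin\vartheta_l .
\]
Append the rows
\[
s_t:=c\sum_l\xi_l\cos\vartheta_l,\qquad\sqrt L(\xi_l-\eta_l),\qquad\sqrt L(\eta_l-\eta_l'),\qquad\eta_l'/\sqrt L\qquad(1\le l\le k).
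\]
The resulting $G$ has full column rank, and $\nu_\omega=\nu$. The overlap of a new aggregate is $\{\xi_l,\eta_l,\eta_l'\}$, and no old overlap contains $\eta_l'$. A row touches at most $k$ new overlaps. The old overlaps that it touches belong to the at most $2\nu-1$ aggregates touched by two consecutive coupling rows. Hence $\nu_\Omega\le k+2\nu-1$.

\emph{Coarse space.} In the variables $(\bar x_t,\bar y_t,\bm\xi)$, the eigenproblem on an odd link is the direct sum of the old one and the eigenproblem for the pair of forms $s_t^2+L|\bm\xi|^2$ and $s_t^2$. For large $L$, all eigenvalues of the latter exceed $\tau$. The eigenproblems on the other old aggregates are unchanged, and vectors on new aggregates do not enter the old rows. Thus all old interior rows vanish on $\range(P)$.

Extend $\bm h$ and $\bm\phi_t$ by zero, and let $\bm e:=\bm h-\sum_{t\text{ odd}}\bm\phi_t$. The coupling rows and all new rows vanish on $\bm e$, so $\bm e$ is $A$-orthogonal to $\range(P)$. Let $\bm a_t:=G\bm\phi_t/c$, and let $\bm b_t$ be the coordinate vector of the row $s_t$. These vectors are orthonormal, and by \eqref{eq:h} they are orthogonal to $G\bm h$. In particular, $\|\bm e\|_A^2\ge\|\bm h\|_A^2\ge N\nu\delta$.

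\emph{Smoothing.} After division by $\sqrt L$, the columns of $\xi_l$, $\eta_l$, and $\eta_l'$ tend to pairwise independent vectors supported on their two stiff rows. The sum of the three undivided columns tends to $c(\bm a_t\sin\vartheta_l+\bm b_t\cos\vartheta_l)$. Therefore, on vectors vanishing in the stiff rows, the projector for the $l$th new overlap tends to the projector onto this vector. On the same vectors, the projector for an old overlap tends to its counterpart in the original chain.

Visit the new overlaps first, in order of increasing $l$ for each $t$. Then visit the old overlaps, with link $N$ last. Put $\bm m_l:=\bm a_t\cos\vartheta_l-\bm b_t\sin\vartheta_l$. In the limit $L\to\infty$, the $l$th new solve maps $\bm m_{l-1}$ to $\cos(\frac{\pi}{2k})\,\bm m_l$. Since $\bm m_0=\bm a_t$ and $\bm m_k=-\bm b_t$, the new solves together map
\[
G\bm e=G\bm h-c\sum_{t\text{ odd}}\bm a_t\qquad\text{to}\qquad G\bm h+c\cos^k\!\Big(\frac{\pi}{2k}\Big)\sum_{t\text{ odd}}\bm b_t .
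\]
The energy they remove is
\[
\frac N2\,c^2\Big(1-\cos^{2k}\frac{\pi}{2k}\Big)\le\frac{N\tau}{\delta}\,k\sin^2\frac{\pi}{2k}\le\frac{N\tau}{\delta}\,\frac{\pi^2}{4k}.
\]
The limiting old projectors annihilate every $\bm b_t$. They also annihilate $G\bm h$, except for the last one, since only the overlap of link $N$ contains $y_N$. That last solve removes an amount bounded independently of $N$. Comparing with $\|\bm e\|_A^2\ge N\nu\delta$ in \eqref{eq:identity} and letting $N\to\infty$ completes the proof.
\end{proof}

\begin{theorem}[Worst case of multiplicative Schwarz]\label{thm:worst}
For $2\le\nu\le\mu$ and $\tau>1$,
\[
\max\Big\{\sigma_\nu^2,\frac{\nu\mu}{8}\Big\}\frac{(\tau-1)^2}{\tau}\ \le\ K^*(\nu,\mu,\tau)\ \le\ \min\{\sigma_\mu^2,\nu\mu\}\,\tau .
\]
In particular, $\nu\mu\tau/32\le K^*(\nu,\mu,\tau)\le\nu\mu\tau$ for $\tau\ge2$. Moreover,
\[
\sup\lambda_{\max}(D^{-1}\widetilde M)=\lim_{\tau\to\infty}\frac{K^*(\mu,\mu,\tau)}{\tau}=\frac1{4\sin^2\frac{\pi}{4\mu+2}},
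\]
where the supremum is over all problems and orderings with $\nu_\Omega\le\mu$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:ms}(a), and the lower bound with $\sigma_\nu^2$ follows from Lemma~\ref{lem:stiff}. If $\mu\le3\nu$, then \eqref{eq:sigma} gives $\sigma_\nu^2\ge4\nu\mu/(3\pi^2)>\nu\mu/8$. If $\mu>3\nu$, apply Lemma~\ref{lem:rotate} with $k=\mu-2\nu+1>\mu/3$. For $\tau\ge2$, use $(\tau-1)^2/\tau\ge\tau/4$. Setting $\nu=\mu$ gives the limit. The supremum is at most $\sigma_\mu^2$ by Theorem~\ref{thm:ms}(a), and it is at least $K^*(\mu,\mu,\tau)/\tau$ for every $\tau$ by Theorem~\ref{thm:general}.
\end{proof}

\section{Comparison with existing convergence theory}\label{sec:compare}

\paragraph{Multiplicative Schwarz theory.}
The telescoping step \eqref{eq:telescope} is classical \cite{BPWX,Xu}, and the Xu--Zikatanov identity \cite{XZ} gives an exact but implicit convergence factor. The usual explicit estimates are quadratic in the number of neighbors of a subdomain, or in the number of colors for a multicolor ordering \cite{TW}. The general estimate of Griebel and Oswald \cite{GO} involves the logarithm of the number of subdomains. A comparison constant of order $\nu_\Omega^2$ can also be extracted from the framework of \cite{Xu} by arguing row by row. What Theorems~\ref{thm:ms} and~\ref{thm:worst} add is the exact constant, the linear dependence on $\nu_\Omega$ for fixed $\nu_\omega$, and matching examples for the LS-AMG-DD coarse space.

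\paragraph{Aggregation theory.}
Splitting $A$ into a block-diagonal part and a semidefinite remainder is central to the aggregation theory of Napov and Notay \cite{NN} for symmetric M-matrices with nonnegative row sums. The smoother $\widehat M$ is a Gram-matrix analogue of their compensated smoother and of the $\ell_1$ smoothers of \cite{BFKY}. Lemma~\ref{lem:gram} is what allows it to be built from the two matrices of the LS-AMG-DD eigenproblem, for an arbitrary Gram factor.

\paragraph{Restricted additive Schwarz.}
Two-level RAS is known to converge with spectral coarse spaces designed for that purpose \cite{NP,SMS}. Those spaces differ from the one studied here. For LS-AMG-DD, \cite{KSA} proves that the smoother can fail to contract and observes two-level divergence numerically. Theorem~\ref{thm:ras} and Lemma~\ref{lem:stiff} concern the two-level iteration itself.

\paragraph{The examples.}
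The lower bounds adapt three known mechanisms. Piecewise constants approximate linear functions poorly in energy \cite{Braess}. An all-ones coupling slows cyclic coordinate descent by a quadratic factor \cite{SY}. Projections onto slowly turning lines can rotate a vector with little loss of norm, as used, for example, in \cite{KM}.

\section{Conclusion}\label{sec:conclusion}

We have given a two-level bound for LS-AMG-DD that applies to every smoother and contains the bound of \cite{KSA}. For overlapping multiplicative Schwarz, the worst-case norm-comparison constant is exactly $\sigma_\mu^2$, and the worst-case two-level constant has order $\nu\mu\tau$ when $2\le\nu\le\mu$ and $\tau\ge2$. Among smoothers of any fixed radius, the best possible guarantee is $1+\nu(\tau-1)$, and a block-diagonal smoother achieves it.

These statements concern the worst case over Gram factors and aggregations. On the finite-element problems of \cite{KSA}, multiplicative Schwarz is considerably faster than our bound, and RAS often converges for cutoffs well beyond Theorem~\ref{thm:ras}. Section~\ref{sec:sharp} shows that a theory explaining this behavior must use more than the cutoff and the row multiplicities.

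\end{document}
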